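\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Controlling Linear Dynamical Systems in Constant Time per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Online Spectral Control competes with the best diagonalizably stable linear policy under adversarial disturbances and convex costs. For horizon $T$ and stability margin $\gamma$, it has regret $\tilde O(\gamma^{-4}\sqrt T)$ and uses $O(\log^4(T/\gamma))$ operations per round. We show that the time per round need not depend on $T$ or $\gamma$. Against an oblivious adversary, our randomized algorithm has expected regret $\tilde O(\gamma^{-5/2}\sqrt T)$, which is optimal up to logarithms, and its expected amortized time depends only on the dimensions of the system. A deterministic variant has the same regret rate against adaptive adversaries and takes $O((\log\log(T/\gamma))^2)$ time per round. The main tool is a method for learning over a large hierarchy of small filter banks while rarely examining most of them.
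\end{abstract}

\section{Introduction}
We study the amount of computation needed to control a known linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\R^d,\quad u_t\in\R^n,\quad x_0=0 .
\end{equation}
In round $t$ the controller sees $x_t$ and chooses $u_t$. It then pays $c_t(x_t,u_t)$ and learns the convex function $c_t$. For a fixed quadratic cost and i.i.d.\ noise, the Linear Quadratic Regulator (LQR) needs one matrix--vector product per round, whatever the horizon. When costs and disturbances are adversarial, all $\sqrt T$-regret methods that we know of spend more time per round as the horizon grows. We show that this growth can be avoided.

\paragraph{Regret in Control.}
The benchmark is the best linear policy $u_t=Kx_t$ from a class $\cS$:
\[
\mathrm{Regret}_T=\sum_{t=0}^{T-1}c_t(x_t,u_t)-\inf_{K\in\cS}\sum_{t=0}^{T-1}c_t(x_t^K,u_t^K),
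\]
where $(x^K_t,u^K_t)$ is the trajectory of $K$ under the same disturbances. We use the class of Brahmbhatt, Buzaglo, Druchyna and Hazan \cite{osc}, in which $A+BK$ is diagonalizable with spectrum in $[0,1-\gamma]$ (Definition~\ref{def:S}). Their Online Spectral Control (OSC) algorithm reduced the time per round from polynomial to polylogarithmic in $1/\gamma$.

\paragraph{The Cost of a Universal Filter Bank.}
OSC approximates every policy in $\cS$, to accuracy about $T^{-1/2}$, using one fixed bank of filters. The size of that bank grows with the accuracy. A single comparator has only $d$ modes, so a bank of bounded size would do if we knew where they lie. Locating them is a nonconvex problem, and the number of candidate banks grows polynomially with $T$. We must search among these candidates online, at constant cost per round, without losing the $\sqrt T$ rate.

\subsection{Our Contributions}
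\textbf{Constant Time per Round:} Our algorithm, \emph{Online Pole Selection} (OPS), runs at most $5d^2$ exponential moving averages of the disturbances to compute its controls, and learns their poles. Its expected total running time is $\mathrm{poly}(d,n)\cdot T$, including preprocessing (Theorem~\ref{thm:main}).

\noindent\textbf{Near-Optimal Regret:} The expected regret of OPS is $\tilde O(\gamma^{-5/2}\sqrt T)$. No algorithm has a better dependence on $T$ and $\gamma$, up to logarithms, even with unlimited computation (Proposition~\ref{prop:lower}).

\noindent\textbf{A Deterministic Variant:} OPS requires an oblivious adversary, whereas the guarantee of OSC holds on every sequence. For that stronger guarantee we obtain the same regret rate in doubly logarithmic time (Theorem~\ref{thm:det}).

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Regret}&\textbf{Amortized time}&\textbf{Adversary}\\
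\midrule
GPC \cite{gpc}&$\tilde O(\gamma^{-5.5}\sqrt T)$&$O(\gamma^{-1}\log T)$&Adaptive\\
OSC \cite{osc}&$\tilde O(\gamma^{-4}\sqrt T)$&$O(\log^4(T/\gamma))$&Adaptive\\
D-OSC, one agent \cite{chang}&$\tilde O(\gamma^{-3}\sqrt T)$&$\mathrm{polylog}(T/\gamma)$ filters&Adaptive\\
\textbf{Theorem~\ref{thm:det}}&$\tilde O(\gamma^{-2.5}\sqrt T)$&$O((\log\log(T/\gamma))^2)$&Adaptive\\
\textbf{Theorem~\ref{thm:main}} (in expectation)&$\tilde O(\gamma^{-2.5}\sqrt T)$&$O(1)$&Oblivious\\
\bottomrule
\end{tabular}
\caption{Dependence on $T$ and $\gamma$, with the dimensions and other constants fixed. The first two rows are as reported in \cite{osc}. The bound of Xu \cite{xu} is discussed in Section~\ref{sec:related}.}
\end{table}

\subsection{Related Work}\label{sec:related}
\textbf{Online Nonstochastic Control:} The setting and the Gradient Perturbation Controller (GPC) are due to Agarwal et al.\ \cite{gpc}. Kumar, Dean and Kleinberg \cite{kumar} improved the regret using exponentially weighted norms, which we also use. The best regret bound we know for linear feedback is that of Xu \cite{xu}. It is $O(\gamma^{-1}\sqrt{dT})$ when the Lipschitz constant and the cost of steering between trajectories are held fixed, and it comes with a lower bound. In our setting both of those quantities can be of order $1/\gamma$. We regard the exponent $5/2$ as implicit in Xu's framework, and Lemma~\ref{lem:memory} is a case of its tracking argument. Our contribution is the running time at which this rate is attained.

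\noindent\textbf{Spectral Filtering:} Spectral filters were introduced for prediction in \cite{hsz} and brought to online control in \cite{osc}. They have since been used for partial observation \cite{dsc}, for distributed control \cite{chang}, and to speed up Xu's method \cite{xu}. They can be applied by online convolution \cite{fs,futurefill} or distilled into a recurrence \cite{spectralds}. In these methods the number of filters grows with the required accuracy.

\noindent\textbf{Online Learning and Sampling:} We use several known tools: blocking \cite{adt}, sampled losses \cite{label}, hierarchies of experts \cite{chain}, the surrogate loss $x+x^2$ \cite{prod,metagrad}, log-determinant potentials \cite{hak}, the shrinking dartboard \cite{dart}, and randomized multilevel estimators \cite{giles,rhee}. A multilevel estimator is normally useful because consecutive levels are close. In our hierarchy the iterates and gradients of consecutive levels can be far apart. The step we believe to be new is to bound the variance by convexity gaps, and to bound those gaps by the regret inequality itself (Section~\ref{sec:variance}).

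\section{Algorithm and Main Result}
OPS plays controls of the form
\begin{equation}\label{eq:ctrl}
u_t=K_0x_t+\sum_{\lambda\in\Lambda}M_\lambda\xi_t^\lambda,\qquad \xi^\lambda_{t+1}=\lambda\xi^\lambda_t+w_t ,
\end{equation}
where $K_0$ is a stabilizing gain, $\Lambda\subset[0,1-\gamma]$ is a finite set of \emph{poles}, and $M_\lambda\in\R^{n\times d}$.

Let $\Gamma=\lceil\frac12\log(1/\gamma)\rceil$. Partition $[0,\log(1/\gamma)]$ into $\Gamma2^j$ equal intervals, all right-open except the last. Their images under $\vartheta\mapsto1-e^{-\vartheta}$ partition $[0,1-\gamma]$. We call these images the \emph{level-$j$ cells}. The \emph{order-$k$ points} of a cell are the zeros of the degree-$k$ Chebyshev polynomial, mapped affinely from $[-1,1]$ to that cell.

The candidate banks form a forest $\cT$ with depths $0,\dots,J$. A node $a$ of depth $j$ is a nonempty set of at most $d$ level-$j$ cells. Its parent is the set of level-$(j-1)$ cells containing them. Its pole set $\Lambda_a$ consists of the order-$5d$ points of its cells, so $|\Lambda_a|\le5d^2$. A child keeps the left half, the right half, or both halves of each cell of its parent. Hence
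\begin{equation}\label{eq:count}
\#\{\text{nodes of depth }j\}\le2^\Gamma3^{dj},\qquad 2^\Gamma\le2\gamma^{-1/2}.
\end{equation}

\subsection{Algorithm}\label{sec:alg}
Time is divided into $N$ blocks of length $H$, and block $s$ starts at $t_s=(s-1)H$. Each node $a$ has coordinates $y\in\R^{r_a}$ for its coefficients $M_a(y)$, where $r_a=nd|\Lambda_a|$. It also has a linear map $E_a$ into a space $\R^h$ shared by all nodes. One random round of block $s$ defines a convex loss $f_s$ on $\R^h$. Definition~\ref{def:loss} specifies these objects.

In block $s$, node $a$ proposes a point $y_{s,a}$. Its \emph{tangent} is the affine function
\[
\ell_{s,a}(\theta)=f_s(E_ay_{s,a})+\ip{\nabla f_s(E_ay_{s,a})}{\theta-E_ay_{s,a}} .
\]
We compute tangents only down to a random depth $I_s\in\{0,\dots,J\}$, where $\Pr(I_s\ge j)=8^{-dj}$ for $j\le J$. For a node $a$ with root path $a_0,\dots,a_j=a$, we use the estimate
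\begin{equation}\label{eq:est}
\hat\ell_{s,a}=\ell_{s,a_0}+\sum_{i=1}^{\min\{j,I_s\}}8^{di}\,(\ell_{s,a_i}-\ell_{s,a_{i-1}}).
\end{equation}
With $\psi(x)=x+x^2$ and a step size $\eta$, put
\[
Q_{s,a}(y)=\norm y^2+\sum_{s'<s}\psi\big(\eta\hat\ell_{s',a}(E_ay)\big),\qquad
\phi_{s,a}(\mu)=\min_{y\in\R^{r_a}}\big\{Q_{s,a}(y)+\mu(\norm y^2-1)\big\}.
\]
Let $\mu_{s,a}$ be the smallest maximizer of $\phi_{s,a}$ over $\{0,\eta,2\eta,\dots\}$, and let $y_{s,a}$ attain the corresponding minimum. This is an exactly computable substitute for minimizing $Q_{s,a}$ over the unit ball. Finally, define
\[
\Sigma_{s,a}=\tfrac12\nabla^2Q_{s,a},\qquad
\Psi_{s,a}=\phi_{s,a}(\mu_{s,a})+\log\det\Sigma_{s,a},\qquad
\pi_s(a)=\frac{e^{-\Psi_{s,a}}}{Z_s},
\]
where $Z_s=\sum_{a\in\cT}e^{-\Psi_{s,a}}$. These quantities are defined at every node but are computed only on demand.

\begin{algorithm}[ht]
\caption{Online Pole Selection}\label{alg:ops}
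\begin{algorithmic}[1]
\STATE Draw the active node $\hat a_1$ uniformly from $\cT$.
\FOR{$s=1,\dots,N$}
\STATE Set $a=\hat a_s$ and $M^s=M_a(y_{s,a})$.
\STATE\label{line:warm} Start the filters $\xi^\lambda$, $\lambda\in\Lambda_a$, from zero at time $t_s-m$. Run them up to $t_s$ on stored disturbances.
\STATE\label{line:play} In each round of the block, play \eqref{eq:ctrl} with $M^s$ and store $w_t=x_{t+1}-Ax_t-Bu_t$.
\STATE Independently draw a uniform round $\tau_s$ of the block, which defines $f_s$, and the depth $I_s$.
\STATE Compute $\ell_{s,a'}$ and $\hat\ell_{s,a'}$ for all nodes $a'$ of depth at most $I_s$.
\STATE\label{line:keep} With probability $\exp(\Psi_{s,a}-\Psi_{s+1,a}-\delta_s)$, where $\delta_s=7\eta\,8^{dI_s}$, keep $\hat a_{s+1}=a$. Otherwise \emph{redraw} $\hat a_{s+1}\sim\pi_{s+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}
The constants $\kappa,\kappa_B,G,W$ and the model of computation are given in Section~\ref{sec:prelim}. Set
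\[
L=\Big\lceil\log_2\frac{4Td\kappa\kappa_B}{\gamma}\Big\rceil,\quad
m=\Big\lceil\frac{3L}\gamma\Big\rceil,\quad
H=\Big\lceil\frac{\kappa^6L^3}{\gamma}\Big\rceil,\quad
N=\Big\lceil\frac TH\Big\rceil,\quad R=7nd^3L .
\]
If $N<R$, OPS simply plays $u_t=K_0x_t$. Otherwise it runs Algorithm~\ref{alg:ops} with
\begin{equation}\label{eq:eta}
\eta=\tfrac1{72}\sqrt{R/N},\qquad J=\max\big\{j\ge0:32^{dj}\le\sqrt{N/R}\big\}.
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that Assumptions~\ref{as:bounded}--\ref{as:K0} hold, and that the costs and disturbances are fixed before play. Then, for an absolute constant $C$, OPS satisfies
\[
\E\,\mathrm{Regret}_T\le C\,GW^2\kappa^{13}n^{1/2}d^{5/2}\,\frac{\sqrt T\,L^2}{\gamma^{5/2}} .
\]
Its expected total number of operations, including preprocessing, is at most $\mathrm{poly}(d,n)\cdot T$. The polynomial does not depend on $T,\gamma,\kappa,\kappa_B,G$ or $W$.
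\end{theorem}

\begin{theorem}\label{thm:det}
Under Assumptions~\ref{as:bounded}--\ref{as:K0}, there is a deterministic algorithm that uses at most $\mathrm{poly}(d,n)\cdot T\log^2L$ operations in total and satisfies, on every sequence of costs and disturbances,
\[
\mathrm{Regret}_T\le C\,GW^2\kappa^{13}d\,\frac{\sqrt T\,L^{3/2}}{\gamma^{5/2}} .
\]
\end{theorem}

\paragraph{Proof Roadmap.}
Section~\ref{sec:overview} derives Theorem~\ref{thm:main} from five lemmas. Section~\ref{sec:approx} shows that every comparator is approximated with rapidly improving accuracy along some path of $\cT$. Section~\ref{sec:learn} shows that OPS competes with every such path, and Section~\ref{sec:time} counts operations. Sections~\ref{sec:det} and~\ref{sec:lower} prove Theorem~\ref{thm:det} and the lower bound.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $z=(x,u)$ and set $w_t=0$ for $t<0$. The norm $\norm\cdot$ is Euclidean or spectral, and $\norm\cdot_F$ is the Frobenius norm. The symbol $\nabla$ denotes a fixed choice of subgradient. In the proofs, $O(\cdot)$ hides absolute constants. In operation counts it also hides a fixed polynomial in $d$ and $n$.

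A series $\mathsf F(\zeta)=\sum_{i\ge0}F_i\zeta^{-i}$ acts on sequences by $(\mathsf Fw)_t=\sum_iF_iw_{t-i}$. We put $\norm{\mathsf F}_1=\sum_i\norm{F_i}$. The trajectory of a linear policy is $z^K=\mathsf G_Kw$, where
\[
\mathsf G_K=\begin{pmatrix}I\\K\end{pmatrix}(\zeta I-A-BK)^{-1}.
\]

\subsection{Setting}
Throughout, $\kappa,\kappa_B\ge1$ and $0<\gamma\le2/3$.

\begin{definition}[\cite{osc}]\label{def:S}
The class $\cS$ of $(\kappa,\gamma)$-diagonalizably stable policies consists of all $K$ with $A+BK=P\diag(\alpha_1,\dots,\alpha_d)P^{-1}$, where $\alpha_i\in[0,1-\gamma]$ and $\norm K,\norm P,\norm{P^{-1}}\le\kappa$.
\end{definition}
\begin{assumption}\label{as:bounded}
We have $\norm B\le\kappa_B$, and $\norm{w_t}\le W$ for all $t$.
\end{assumption}
\begin{assumption}\label{as:cost}
Each $c_t$ is convex. For every $r>0$, if $\norm x,\norm u\le r$, then $\norm{\nabla_xc_t(x,u)},\norm{\nabla_uc_t(x,u)}\le Gr$.
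\end{assumption}
\begin{assumption}\label{as:K0}
We know a gain $K_0$ with $\norm{K_0}\le\kappa$ and $\norm{(A+BK_0)^i}\le\kappa^2(1-\gamma)^i$ for all $i\ge0$.
\end{assumption}

The main theorem of \cite{osc} assumes $0\in\cS$, which gives Assumption~\ref{as:K0} with $K_0=0$. We do not need controllability. We will often use two consequences of the assumptions. First, $c_t$ is $\sqrt2Gr$-Lipschitz on the ball $\norm z\le r$. Second, for $K\in\cS\cup\{K_0\}$, the coefficient of $\zeta^{-i-1}$ in $\mathsf G_K$ has norm at most $\sqrt2\kappa^3(1-\gamma)^i$.

Playing $u_t=K_0x_t+v_t$ produces the trajectory
\begin{equation}\label{eq:N}
z=\mathsf G_{K_0}w+\mathsf Nv,\qquad \mathsf N=\mathsf G_{K_0}B+\begin{pmatrix}0\\I\end{pmatrix},\qquad\norm{\mathsf N}_1\le\frac{3\kappa^3\kappa_B}\gamma .
\end{equation}

We count operations on real numbers. Arithmetic, comparisons, memory access, $\sqrt{\cdot}$, $\exp$, $\log$, $\cos$ and uniform random draws have unit cost. So does obtaining the value and a subgradient of an already revealed cost at one point.

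\section{Analysis Overview}\label{sec:overview}
Put
\[
\kappa_*=7\kappa^5\sqrt d,\qquad D=\kappa_*W/\gamma,\qquad\eps_j=32^{-d(j+1)} .
\]
Note that $\norm{z_t^K}\le D$ for all $K\in\cS\cup\{K_0\}$. We complete the last block with zero costs and disturbances, and write $s(t)$ for the block containing $t$.

\begin{definition}[Exponential Controller]
Let $M=(M_\lambda)$ have finitely many poles in $[0,1-\gamma]$, with absent coefficients read as zero. Let $z_t(M)$ be the trajectory of \eqref{eq:ctrl} run from time $0$ with $\xi_0^\lambda=0$. Thus $z(M)=(\mathsf G_{K_0}+\Phi(M))w$, where
\[
\Phi(M)=\mathsf N\sum_\lambda\frac{M_\lambda}{\zeta-\lambda}=\sum_{i\ge0}\Phi_i(M)\zeta^{-i-1}.
\]
Define
\[
\norm M_*^2=\sum_\lambda\norm{M_\lambda}_F^2+\gamma\sum_{i\ge0}(1-\gamma)^{-i}\norm{\Phi_i(M)}_F^2 .
\]
\end{definition}
All poles of $\Phi(M)$ have modulus at most $1-\gamma$, so the series converges. Since $\Phi$ is linear in $M$, this is a Euclidean norm.

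For an order-$k$ point $\lambda$ of a cell, let $\beta_\lambda$ be its Lagrange basis polynomial on that cell, extended by zero outside the cell.

\begin{definition}[Common Coordinates and Sampled Loss]\label{def:loss}
Let $\bar\Lambda$ consist of the order-$3L$ points of all level-$0$ cells. Identify controllers with poles $\bar\Lambda$ with vectors $\theta\in\R^h$, where $h=3nd\Gamma L$. For any $M$, define $\mathcal EM\in\R^h$ by $(\mathcal EM)_\nu=\sum_\lambda\beta_\nu(\lambda)M_\lambda$ for $\nu\in\bar\Lambda$.

For each node $a$, fix a linear bijection $M_a$ from $\R^{r_a}$ to the controllers with poles $\Lambda_a$, such that $\norm{M_a(y)}_*=\kappa_*\norm y$. Set $E_ay=\mathcal EM_a(y)$.

Let $\tilde z_t(\theta)$ be $z_t(\theta)$ computed with all disturbances before time $t-m$ replaced by zero. The loss of block $s$ is
\[
f_s(\theta)=\frac{c_{\tau_s}(\tilde z_{\tau_s}(\theta))-c_{\tau_s}(0)}{48GD^2}.
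\]
\end{definition}
The map $\tilde z_t$ is affine, so $f_s$ is convex. OPS uses the large bank $\bar\Lambda$ only to form $f_s$, once per block.

\begin{lemma}\label{lem:bounds}
For all $M,M'$ we have $\norm{z_t(M)-z_t(M')}\le D\norm{M-M'}_*/\kappa_*$. If $\norm M_*\le2\kappa_*$, then:
\begin{enumerate}
\item[(i)] $\norm{z_t(M)}\le3D$;
\item[(ii)] replacing any of the disturbances before time $t-m$ by zero changes $z_t(M)$ by at most $D/(2T)$;
\item[(iii)] if $M$ has at most $5d^2$ poles, then $\norm{\tilde z_t(\mathcal EM)-z_t(M)}\le D/T$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:approx}
Let $K\in\cS$. Let $\Lambda$ consist of the order-$k$ points of a set of level-$j$ cells that covers the spectrum of $A+BK$. There is an $M$ with poles $\Lambda$ such that $\norm M_*\le\kappa_*$ and $\norm{z_t(M)-z_t^K}\le2^{-(j+1)k}D$ for all $t$.
\end{lemma}

The next lemma is the core of the paper. It concerns only the learning rule of Section~\ref{sec:alg}.

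\begin{lemma}\label{lem:learn}
Suppose that $1+\log|\cT|+\max_ar_a\log(1+N)\le R\le N$, and choose $\eta,J$ by \eqref{eq:eta}. Let $\Theta=\{E_ay:a\in\cT,\ \norm y\le2\}$. Let $f_1,\dots,f_N$ be fixed convex functions with
\begin{equation}\label{eq:normal}
|f_s(\theta)|\le1,\qquad|\ip{\nabla f_s(\theta)}{\theta'}|\le1\qquad(\theta,\theta'\in\Theta).
\end{equation}
\begin{enumerate}
\item[(i)] Always $\norm{y_{s,a}}\le2$. The expected number of redraws is $O((J+1)\sqrt{RN})$, and so is $\E\sum_s\max_a\norm{y_{s+1,a}-y_{s,a}}$.
\item[(ii)] Let $a_0,\dots,a_J$ be a path from a root, and let $\theta_j=E_{a_j}y_j^*$ with $\norm{y_j^*}\le1$. Suppose that
\begin{equation}\label{eq:chain}
|\ip{\nabla f_s(\theta)}{\theta_j-\theta_J}|\le\eps_j\qquad\text{for all }s,\ j\text{ and }\theta\in\Theta .
\end{equation}
Then $\E\sum_s\big[f_s(E_{\hat a_s}y_{s,\hat a_s})-f_s(\theta_J)\big]\le146\sqrt{RN}$.
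\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:memory}
Let $M^1,\dots,M^N$ each have at most $5d^2L^2$ poles and satisfy $\norm{M^s}_*\le2\kappa_*$. If they are played as in lines~\ref{line:warm}--\ref{line:play}, the resulting trajectory satisfies
\[
\sum_t\big|c_t(z_t)-c_t(z_t(M^{s(t)}))\big|=O\Big(\frac{G\kappa^6D^2}\gamma\Big)\Big(1+\sum_{s=2}^N\frac{\norm{M^s-M^{s-1}}_*}{\kappa_*}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:time}
When the hypotheses of Lemma~\ref{lem:learn}(i) hold, Algorithm~\ref{alg:ops} can be implemented with $O(NH)$ expected operations, including preprocessing.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the choice of parameters, it suffices to prove a regret bound of $O(GD^2\sqrt{RHT})$. If $N<R$, then $T<RH$, and playing $K_0$ has regret at most $3GD^2T$, which suffices. So assume $N\ge R$. Then $NH\le2T$.

By \eqref{eq:count}, $|\cT|\le2^{\Gamma+1}3^{dJ}\le4\sqrt{T/\gamma}$. Also $r_a\le5nd^3$. Hence the condition on $R$ in Lemma~\ref{lem:learn} holds. Lemma~\ref{lem:bounds} gives $\norm{\tilde z_t(\theta)}\le4D$ on $\Theta$, and the costs are $6GD$-Lipschitz on this ball. Since
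\[
48GD^2\ip{\nabla f_s(\theta)}{\theta'-\theta''}=\ip{\nabla c_{\tau_s}(\tilde z_{\tau_s}(\theta))}{\tilde z_{\tau_s}(\theta')-\tilde z_{\tau_s}(\theta'')}
\]
and $0\in\Theta$, condition \eqref{eq:normal} holds.

Fix $K\in\cS$. Let $a_j$ be the set of level-$j$ cells that contain an eigenvalue of $A+BK$. These nodes form a path. Lemma~\ref{lem:approx} with $k=5d$, followed by Lemma~\ref{lem:bounds}(iii), gives points $\theta_j=E_{a_j}y_j^*$ with $\norm{y_j^*}\le1$ and
\[
\norm{\tilde z_t(\theta_j)-z_t^K}\le D(\eps_j+1/T).
\]
For $j<J$ we have $\eps_j\ge1/T$, so $\norm{\tilde z_t(\theta_j)-\tilde z_t(\theta_J)}\le4D\eps_j$. This proves \eqref{eq:chain}, the case $j=J$ being trivial.

The costs and disturbances are fixed, so we may apply Lemma~\ref{lem:learn} conditionally on $\tau_1,\dots,\tau_N$. Moreover, $M^s$ is independent of $\tau_s$. Using $\eps_J<\sqrt{R/N}$, we obtain
\begin{align*}
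\E\sum_t\big[c_t(z_t(M^{s(t)}))-c_t(z_t^K)\big]
&=H\,\E\sum_s\big[c_{\tau_s}(z_{\tau_s}(M^s))-c_{\tau_s}(z^K_{\tau_s})\big]\\
&\le GD^2H\big[48\cdot146\sqrt{RN}+6N(\eps_J+2/T)\big]\\
&=O(GD^2H\sqrt{RN}).
\end{align*}
The ratio $\norm{M^{s+1}-M^s}_*/\kappa_*$ is at most $4$ after a redraw, and at most $\max_a\norm{y_{s+1,a}-y_{s,a}}$ otherwise. Since $J+1\le L$, Lemmas~\ref{lem:learn}(i) and~\ref{lem:memory} show that passing to the true trajectory adds
\[
O(G\kappa^6D^2\gamma^{-1}L\sqrt{RN})=O(GD^2H\sqrt{RN})
\]
in expectation. Finally, $H\sqrt{RN}\le\sqrt{2RHT}$. The comparator costs are not random, so taking the supremum over $K$ proves the regret bound. Lemma~\ref{lem:time} gives the running time.
\end{proof}

\section{Approximation Results}\label{sec:approx}
We first replace one exponential filter by a combination of nearby ones. The error has a multiplicative form, which lets us avoid losing a factor $1/\gamma$ when it passes through the dynamics.

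\begin{lemma}\label{lem:interp}
Let $\alpha$ lie in a level-$j$ cell, and let $\lambda$ range over the order-$k$ points of that cell. Put $\omega(\zeta)=\prod_\lambda(\zeta-\lambda)$ and $\rho_\alpha(\zeta)=\omega(\alpha)/\omega(\zeta)$. Then
\[
\sum_\lambda\frac{\beta_\lambda(\alpha)}{\zeta-\lambda}=\frac{1-\rho_\alpha(\zeta)}{\zeta-\alpha},\qquad
\sum_\lambda\beta_\lambda(\alpha)^2\le2,\qquad
\norm{\rho_\alpha}_1\le2\cdot2^{-(j+1)k}.
\]
Moreover, $|\rho_\alpha(\zeta)|\le1$ whenever $|\zeta|\ge1-\gamma$.
\end{lemma}
\begin{proof}
Both sides of the identity are polynomials in $\alpha$ of degree less than $k$, and they agree at the $k$ points $\lambda$.

Let $T_i$ be the Chebyshev polynomials transplanted to the cell. Their discrete orthogonality gives $\beta_\lambda(\alpha)=\frac1k\big(1+2\sum_{i=1}^{k-1}T_i(\lambda)T_i(\alpha)\big)$, and then
\[
\sum_\lambda\beta_\lambda(\alpha)^2=\frac1k\Big(1+2\sum_{i=1}^{k-1}T_i(\alpha)^2\Big)\le2 .
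\]

The series $1/\omega(\zeta)$ has nonnegative coefficients. Hence $\norm{\rho_\alpha}_1=|\omega(\alpha)|/\omega(1)\le1/T_k(1)$. Let the cell have endpoints $1-b<1-a$, so that $\log(b/a)\le2^{1-j}$. The affine map from the cell to $[-1,1]$ sends $1$ to $\chi=(b+a)/(b-a)$. Therefore
\[
2T_k(1)\ge\big(\chi+\sqrt{\chi^2-1}\big)^k=\coth^k\big(\tfrac14\log(b/a)\big)\ge2^{(j+1)k}.
\]
Finally, $|\zeta|\ge1-\gamma$ implies $|\omega(\zeta)|\ge\omega(|\zeta|)\ge\omega(1-a)\ge|\omega(\alpha)|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
For every integer $k\ge0$, Cauchy--Schwarz gives
\[
\sum_{i\ge k}\norm{\Phi_i(M)}\le\gamma^{-1}(1-\gamma)^{k/2}\norm M_* .
\]
Taking $k=0$ proves the Lipschitz bound and (i). Taking $k=m$ and adding the tail of $\mathsf G_{K_0}$ bounds the change in (ii) by $3De^{-3L/2}\le3D\,2^{-2L}\le D/(2T)$.

For (iii), first erase the disturbances before $t-m$, using (ii). Then replace $M$ by $\mathcal EM$. By Lemma~\ref{lem:interp} with $j=0$ and $k=3L$, this changes the filter from $w$ to $v$ by $-\sum_\lambda M_\lambda\rho_\lambda(\zeta)/(\zeta-\lambda)$. Since $\sum_\lambda\norm{M_\lambda}\le5d\kappa_*$, each input $v_{t'}$ changes by at most $10dD\,2^{-3L}$. By \eqref{eq:N}, the trajectory changes by at most $30d\kappa^3\kappa_B\gamma^{-1}2^{-3L}D\le D/(2T)$.
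\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
With $P$ and $\alpha_i$ from Definition~\ref{def:S}, set
\[
M_\lambda=(K-K_0)P\diag\big(\beta_\lambda(\alpha_i)\big)_iP^{-1},\qquad
\mathsf R=P\diag(\rho_{\alpha_i})_iP^{-1}.
\]
Lemma~\ref{lem:interp} gives $\sum_\lambda\norm{M_\lambda}_F^2\le8d\kappa^6$ and
\[
\sum_\lambda\frac{M_\lambda}{\zeta-\lambda}=(K-K_0)(\zeta I-A-BK)^{-1}(I-\mathsf R).
\]
The input $v=(K-K_0)x^K$ reproduces the policy $K$, so $\mathsf N(K-K_0)(\zeta I-A-BK)^{-1}=\mathsf G_K-\mathsf G_{K_0}$. Consequently
\begin{equation}\label{eq:residual}
\Phi(M)=(\mathsf G_K-\mathsf G_{K_0})(I-\mathsf R),\qquad z(M)-z^K=(\mathsf G_{K_0}-\mathsf G_K)\mathsf Rw .
\end{equation}
Bounding each coordinate in the eigenbasis gives $\norm{(\mathsf Rw)_t}\le2\kappa^2\sqrt d\,W2^{-(j+1)k}$. Also $\norm{\mathsf G_{K_0}-\mathsf G_K}_1\le2\sqrt2\kappa^3/\gamma$. Since $4\sqrt2<7$, the error bound follows.

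It remains to bound the weighted series in $\norm M_*^2$. The $i$th coefficient of $\mathsf G_K-\mathsf G_{K_0}$ has squared Frobenius norm at most $8d\kappa^6(1-\gamma)^{2i}$. So the weighted series of this transfer function is at most $8d\kappa^6$. By Parseval's identity, the weighted series of a transfer function equals $\gamma(1-\gamma)$ times its mean squared Frobenius norm on the circle $|\zeta|=\sqrt{1-\gamma}$. On this circle $\norm{I-\mathsf R(\zeta)}\le2\kappa^2$. By \eqref{eq:residual},
\[
\norm M_*^2\le8d\kappa^6+32d\kappa^{10}\le\kappa_*^2 .\qedhere
\]
\end{proof}

\section{Learning Results}\label{sec:learn}
Sections~\ref{sec:node}--\ref{sec:variance} prove Lemma~\ref{lem:learn}. By \eqref{eq:normal}, a tangent taken at a point of $\Theta$ has absolute value at most $3$ on $\Theta$. Once we know that $\norm{y_{s,a}}\le2$, it follows from \eqref{eq:est} and \eqref{eq:eta} that
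\begin{equation}\label{eq:delta}
|\eta\hat\ell_{s,a}(\theta)|\le\delta_s\le\tfrac12\quad(\theta\in\Theta),\qquad\E\,\delta_s\le7\eta(J+1).
\end{equation}
The objects $y_{s,a}$, $\ell_{s,a}$ and $\pi_s$ are functions of $I_1,\dots,I_{s-1}$. Conditionally on these depths, the expectation of \eqref{eq:est} telescopes to $\ell_{s,a}$.

\subsection{A single node}\label{sec:node}
Write $\chi_{s,a}=\eta\hat\ell_{s,a}(E_ay_{s,a})$.

\begin{lemma}\label{lem:node}
For every node $a$ we have $\Psi_{1,a}=0$, and:
\begin{enumerate}
\item[(i)] $\norm{y_{s,a}}\le2$ and $\norm{y_{s+1,a}-y_{s,a}}\le2\eta+\delta_s$;
\item[(ii)] $\Psi_{s+1,a}-\Psi_{s,a}\ge\psi(\chi_{s,a})$;
\item[(iii)] $\Psi_{N+1,a}\le Q_{N+1,a}(y)+r_a\log(1+N)$ whenever $\norm y\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $a$. Since $\phi_1(\mu)=-\mu$ and $\Sigma_1=I$, we have $\Psi_1=0$.

(i) Write $Q_s(y)=y^\top\Sigma_sy-2q_s^\top y+Q_s(0)$, where $\Sigma_s\succeq I$. The minimizer in $\phi_s(\mu)$ is $y(\mu)=(\Sigma_s+\mu I)^{-1}q_s$, and $\phi_s'(\mu)=\norm{y(\mu)}^2-1$. This derivative is strictly decreasing, unless it is identically $-1$. So $\phi_s$ has a unique maximizer $\mu^\circ$ on $[0,\infty)$, with $\mu^\circ\le\norm{q_s}$ and $|\mu_s-\mu^\circ|\le\eta$. By the optimality conditions, $y_s^\circ=y(\mu^\circ)$ minimizes $Q_s$ over the unit ball. Now
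\[
y_s-y_s^\circ=(\mu^\circ-\mu_s)(\Sigma_s+\mu_sI)^{-1}y_s^\circ
\]
has norm at most $\eta$. This proves $\norm{y_s}\le2$, and with it \eqref{eq:delta}.

Let $g_s$ be the gradient of the affine function $y\mapsto\eta\hat\ell_s(Ey)$. By \eqref{eq:delta}, $\norm{g_s}\le\delta_s/2$. Hence $Q_{s+1}-Q_s$ is $\delta_s$-Lipschitz on the unit ball. Strong convexity of $Q_s$ and optimality of $y_{s+1}^\circ$ give
\[
\norm{y_{s+1}^\circ-y_s^\circ}^2\le Q_s(y_{s+1}^\circ)-Q_s(y_s^\circ)\le\delta_s\norm{y_{s+1}^\circ-y_s^\circ},
\]
which completes (i).

(ii) Let $\nu=g_s^\top(\Sigma_s+\mu_sI)^{-1}g_s$. Using $\psi(x)=(x+\frac12)^2-\frac14$, we get
\begin{align*}
\phi_{s+1}(\mu_{s+1})-\phi_s(\mu_s)&\ge\phi_{s+1}(\mu_s)-\phi_s(\mu_s)\\
&=\min_e\big\{e^\top(\Sigma_s+\mu_sI)e+\psi(\chi_s+g_s^\top e)\big\}\\
&=\psi(\chi_s)-\big(\chi_s+\tfrac12\big)^2\frac\nu{1+\nu}\ \ge\ \psi(\chi_s)-\log(1+\nu).
\end{align*}
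Since $\Sigma_{s+1}=\Sigma_s+g_sg_s^\top$, the log-determinant increases by $\log(1+g_s^\top\Sigma_s^{-1}g_s)\ge\log(1+\nu)$.

(iii) For $\norm y\le1$ and $\mu\ge0$ we have $\phi_{N+1}(\mu)\le Q_{N+1}(y)$. Also $\Sigma_{N+1}\preceq(1+N)I$.
\end{proof}

\subsection{Choosing the active node}
Since $Z_1=|\cT|$, Lemma~\ref{lem:node}(iii) and the condition on $R$ give
\begin{equation}\label{eq:Z}
\log\frac{Z_1}{Z_{N+1}}\le R+\sum_s\psi\big(\eta\hat\ell_{s,a}(E_ay)\big)\qquad(a\in\cT,\ \norm y\le1).
\end{equation}
Lemma~\ref{lem:node}(ii) gives $\Psi_{s+1,a}-\Psi_{s,a}\ge-\delta_s$, so the probability in line~\ref{line:keep} is at most one.

Condition on all the depths $I_1,\dots,I_N$, and suppose that $\hat a_s\sim\pi_s$. The probability that the active node is $a$ and is kept equals $\vartheta_s\pi_{s+1}(a)$, where $\vartheta_s=e^{-\delta_s}Z_{s+1}/Z_s$. Thus a redraw has probability $1-\vartheta_s$, and $\hat a_{s+1}\sim\pi_{s+1}$. By induction this holds for all $s$. By \eqref{eq:Z} with $y=0$,
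\[
\sum_s(1-\vartheta_s)\le-\sum_s\log\vartheta_s=\sum_s\delta_s+\log\frac{Z_1}{Z_{N+1}}\le R+3\sum_s\delta_s .
\]
Together with \eqref{eq:delta}, Lemma~\ref{lem:node}(i) and $R\le\sqrt{RN}$, this proves Lemma~\ref{lem:learn}(i).

For $|x|\le\frac12$ we have $e^{-\psi(x)}\le1-x$. So Lemma~\ref{lem:node}(ii) also gives
\[
\log(Z_{s+1}/Z_s)\le-\sum_a\pi_s(a)\chi_{s,a}.
\]
Sum this over $s$, apply \eqref{eq:Z}, and take expectations. The estimates are unbiased, and $\ell_{s,a}$ agrees with $f_s$ at $E_ay_{s,a}$. Hence, for every fixed $a$ and $\norm y\le1$,
\begin{equation}\label{eq:master}
\E\sum_sf_s(E_{\hat a_s}y_{s,\hat a_s})\le\frac R\eta+\E\sum_s\ell_{s,a}(E_ay)+\eta\,\E\sum_s\hat\ell_{s,a}(E_ay)^2 .
\end{equation}

\subsection{Bounding the variance by convexity gaps}\label{sec:variance}
At depth $J$, a direct bound on the last term of \eqref{eq:master} loses a factor $8^{dJ}$, which is a power of $N$. We avoid this loss by applying \eqref{eq:master} at every node of the comparator's path.

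\begin{proof}[Proof of Lemma~\ref{lem:learn}(ii)]
Let $\mathrm{Reg}$ be the expectation to be bounded. We may assume $\mathrm{Reg}\ge0$. Define
\[
b_{s,i}=f_s(\theta_J)-\ell_{s,a_i}(\theta_J),\qquad b_i=\E\sum_sb_{s,i},\qquad V=\sum_{i=1}^J16^{di}(b_{i-1}+b_i).
\]
By convexity, every gap $b_{s,i}$ is nonnegative.

\emph{The gaps bound the variance.} Fix $j$. For $1\le i\le j$, let $\Delta_{s,i}=\ell_{s,a_i}(\theta_j)-\ell_{s,a_{i-1}}(\theta_j)$. We have $|\Delta_{s,i}|\le6$, and \eqref{eq:chain} gives $|\Delta_{s,i}|\le b_{s,i-1}+b_{s,i}+2\eps_j$. Apply Cauchy--Schwarz to \eqref{eq:est} with weights $2^{-i}$:
\begin{align*}
\E\big[\hat\ell_{s,a_j}(\theta_j)^2\,\big|\,I_1,\dots,I_{s-1}\big]
&\le18+2\sum_{i=1}^j2^i8^{di}\Delta_{s,i}^2\\
&\le18+12\sum_{i=1}^j16^{di}(b_{s,i-1}+b_{s,i}+2\eps_j).
\end{align*}
Here $\eps_j\le\eps_{i-1}$, and
\begin{equation}\label{eq:summable}
\sum_{i\ge1}16^{di}\eps_{i-1}=\sum_{i\ge1}2^{-di}\le1 .
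\end{equation}
Therefore $\E\sum_s\hat\ell_{s,a_j}(\theta_j)^2\le42N+12V$ for every $j$.

\emph{The regret inequality bounds the gaps.} Put $X=R/\eta+\eta(42N+12V)$. By \eqref{eq:chain},
\[
\ell_{s,a_j}(\theta_j)\le f_s(\theta_J)-b_{s,j}+\eps_j .
\]
So \eqref{eq:master}, applied to $(a_j,y_j^*)$, yields
\begin{equation}\label{eq:self}
\mathrm{Reg}+b_j\le\eps_jN+X\qquad(0\le j\le J).
\end{equation}
For $j=J$ the term $\eps_JN$ is not needed, so $\mathrm{Reg}\le X$.

Since $\mathrm{Reg}\ge0$, inequality \eqref{eq:self} gives $b_j\le\eps_jN+X$. Substituting this into $V$ and using \eqref{eq:summable}, we find $V\le2N+3\cdot16^{dJ}X$. Hence
\[
X\le R/\eta+66\eta N+36\eta\,16^{dJ}X .
\]
By \eqref{eq:eta}, the last coefficient is at most $\frac12$. Thus $\mathrm{Reg}\le X\le2R/\eta+132\eta N\le146\sqrt{RN}$.
\end{proof}

\subsection{Loss functions with memory}
\begin{proof}[Proof of Lemma~\ref{lem:memory}]
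Let $z'_t$ be the trajectory obtained from the same coefficients when all filters run from time $0$. Starting a filter at $t_s-m$ instead changes its output during block $s$ by at most $e^{-3L}W/\gamma$. Since $\sum_\lambda\norm{M^s_\lambda}\le5dL\kappa_*$, each $v_t$ changes by at most $5dLDe^{-3L}\le5dD\,2^{-3L}$. By \eqref{eq:N}, $\norm{z_t-z'_t}\le D/T$.

Let $\Delta_s=\norm{M^s-M^{s-1}}_*/\kappa_*\le4$, with $\Delta_1=0$. Within block $s$, the error $e_t=x'_t-x_t(M^s)$ evolves by $A+BK_0$, and $z'_t-z_t(M^s)=(e_t,K_0e_t)$. At time $t_s$ the error receives the additional term $x_{t_s}(M^{s-1})-x_{t_s}(M^s)$. By Lemma~\ref{lem:bounds}, this term has norm at most $D\Delta_s$. Hence
\[
\norm{z'_t-z_t(M^{s(t)})}\le\sqrt2\kappa^3D\sum_{s\le s(t)}(1-\gamma)^{t-t_s}\Delta_s .
\]
Since $(1-\gamma)^H\le\frac12$, the right side is at most $12\kappa^3D$. All the trajectories therefore lie in the ball of radius $16\kappa^3D$, where the costs are $23G\kappa^3D$-Lipschitz. The sum of the right side over $t$ is at most $\sqrt2\kappa^3D\gamma^{-1}\sum_s\Delta_s$. Adding the errors $\norm{z_t-z_t'}$ for $t<T$ and multiplying by the Lipschitz constant proves the lemma.
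\end{proof}

\section{Running Time}\label{sec:time}
\begin{proof}[Proof of Lemma~\ref{lem:time}]
Recall that operation counts hide a fixed polynomial in $d$ and $n$.

\emph{Playing.} The active node has at most $5d^2$ poles. So lines~\ref{line:warm}--\ref{line:play} cost $O(m+H)=O(H)$ per block.

\emph{Forming the loss.} We compute the affine map $\tilde z_{\tau_s}$ by simulating $m$ steps for the zero controller and for each of the $h$ coordinate vectors. Each of these has at most one pole. The cost is $O(mh)=O(\Gamma L^2/\gamma)=O(H)$, since $\Gamma\le L$. After this, a tangent at a given point costs $O(h)$ operations and one query to $c_{\tau_s}$.

\emph{Evaluating a node.} Each node $a$ stores two quadratic polynomials on $\R^h$. The first, $U_a$, is the sum of $\psi(\eta\hat\ell_{s,a})$ over past blocks with $I_s=\mathrm{depth}(a)$. The second, $U'_a$, is the same sum over past blocks with $I_s>\mathrm{depth}(a)$. A node deeper than $I_s$ has the same estimate as its ancestor at depth $I_s$. Thus, if $a_0,\dots,a_j=a$ is the root path of $a$,
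\[
Q_{s,a}(y)=\norm y^2+\Big(U_a'+\sum_{i=0}^jU_{a_i}\Big)(E_ay).
\]
Assembling this quadratic costs $O((J+1)h^2)$. In the notation of Lemma~\ref{lem:node}, $\mu^\circ\le\norm{q_s}\le N$. As $\phi_{s,a}$ is concave, binary search finds $\mu_{s,a}$ using $O(\log(N/\eta))=O(L)$ linear solves of size $r_a\le5nd^3$. So we can compute $y_{s,a}$ and $\Psi_{s,a}$ in $O(\Gamma^2L^3)$ operations. Call this an \emph{evaluation}. Computing the node's tangent, forming its estimate from that of its parent, and updating $U_a$ or $U'_a$ fit within the same bound.

\emph{Preprocessing.} We obtain $M_a$ from a Cholesky factorization of the Gram matrix of $\norm\cdot_*$. By polarization, each Gram entry needs only the norms of controllers with at most two poles. For such a controller, $\Phi_i=C'F^iB'$, where $F$ is the joint transition matrix of the state and the two filters. It has size at most $3d$ and spectral radius at most $1-\gamma$. The weighted series in the norm equals $\gamma\operatorname{tr}(B'^\top YB')$, where $Y$ is the unique solution of the linear system
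\[
Y=C'^\top C'+(1-\gamma)^{-1}F^\top YF .
\]
So a Gram entry costs $O(1)$. The interpolation weights in $E_a$ cost $O(L^2)$. Setting up a node therefore costs no more than an evaluation. Enumerating the nodes examines at most as many candidate sets as are counted in \eqref{eq:count}.

\emph{The number of evaluations.} By \eqref{eq:count}, the expected number of nodes of depth at most $I_s$ is at most
\[
\sum_{j\ge0}8^{-dj}\,2^\Gamma3^{dj}\le2^{\Gamma+1}.
\]
We evaluate all of them before updating any stored polynomial. The active node needs two more evaluations per block. Preprocessing and each redraw need $O(2^\Gamma3^{dJ})$ evaluations. By Lemma~\ref{lem:learn}(i), their expected total is
\[
O\big(2^\Gamma3^{dJ}(J+1)\sqrt{RN}\big)=O(2^\Gamma N),
\]
because $3^{dJ}(J+1)\le32^{dJ}\le\sqrt{N/R}$. All evaluations together thus cost $O(2^\Gamma\Gamma^2L^3N)$ in expectation. Since $2^\Gamma\Gamma^2=O(1/\gamma)$, this is $O(NH)$.
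\end{proof}

\section{A Deterministic Controller}\label{sec:det}
Without randomization we use the whole bank $\bar\Lambda$, which has $p=3\Gamma L$ poles. We apply it as one rational filter, so that its individual outputs are never formed.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
It suffices to prove a regret bound of $O(GD^2\sqrt{HT})$. If $T<H$, playing $K_0$ achieves this. So assume $T\ge H$, which gives $NH\le2T$.

\emph{Regret.} Let $z^{[s]}_t(M)$ be $z_t(M)$ with the disturbances before $t_s-m$ erased, and let
\[
F_s(M)=\sum_{t:\,s(t)=s}c_t(z_t^{[s]}(M)).
\]
Consider the ball $\norm M_*\le\kappa_*$ of controllers with poles $\bar\Lambda$. By Lemma~\ref{lem:bounds}, $F_s$ is convex and $G_*$-Lipschitz on this ball, with $G_*=5GD^2H/\kappa_*$. Run projected online gradient descent in the Euclidean norm $\norm\cdot_*$, from $M^1=0$, with step size $\kappa_*/(G_*\sqrt N)$. Its regret on the losses $F_s$ is at most $G_*\kappa_*\sqrt N$ \cite{zinkevich}, and each step has length at most $\kappa_*/\sqrt N$.

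In block $s$, play the controls of lines~\ref{line:warm}--\ref{line:play} with coefficients $M^s$. Lemma~\ref{lem:approx}, with $j=0$ and $k=3L$, approximates any $z^K$ within $D/T$ by a point of the ball. Lemma~\ref{lem:bounds}(ii) bounds the effect of the erased disturbances. These two errors cost $O(GD^2)$ in total. Lemma~\ref{lem:memory} applies because $p\le3L^2$, and it adds $O(G\kappa^6D^2\gamma^{-1}\sqrt N)$. The regret is therefore $O(GD^2H\sqrt N)=O(GD^2\sqrt{HT})$.

\emph{Computing the controls.} Over a common denominator,
\[
\sum_{\nu\in\bar\Lambda}\frac{M_\nu}{\zeta-\nu}=\frac{\sum_{i=1}^pC_i\zeta^{-i}}{1+\sum_{i=1}^p\omega_i\zeta^{-i}},
\]
where a fixed $p\times p$ matrix maps $(M_\nu)$ to $(C_i)$. Starting from zero at time $t_s-m$, the required inputs are given by
\[
\bar w_t=w_t-\sum_{i=1}^p\omega_i\bar w_{t-i},\qquad v_t=\sum_{i=1}^pC_i\bar w_{t-i}.
\]
We compute both sums by the standard online convolution scheme \cite{fs}. Consider the lags in $[2^k,2^{k+1})$. Their contribution to the next $2^k$ outputs involves only values that are already known. So one FFT product of length $O(2^k)$, performed every $2^k$ rounds, computes it. Summing over $k\le\log_2p$ gives $O(\log^2p)$ amortized operations per round.

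\emph{Computing the update.} Given the inputs $v_t$, a forward pass through the dynamics yields $z_t^{[s]}(M^s)$. A backward pass by the chain rule yields $\partial F_s/\partial v_t$. Both take $O(m+H)$ operations. The derivatives
\[
\frac{\partial F_s}{\partial C_i}=\sum_t\frac{\partial F_s}{\partial v_t}\,\bar w_{t-i}^\top,\qquad1\le i\le p,
\]
form a cross-correlation. FFTs on segments of length $O(p)$ compute it in $O((m+H+p)\log p)$ operations. Changing basis, applying the inverse Gram matrix and rescaling onto the ball cost $O(p^2)$. The fixed matrices are precomputed in $O(p^3)$ operations, with Gram entries found as in Section~\ref{sec:time}.

Finally, $p^3=O(\Gamma^3L^3)=O(H)$ and $\log p=O(\log L)$. The total cost is $O(T\log^2L)$.
\end{proof}

\section{Optimality of the Regret}\label{sec:lower}
For completeness we prove a lower bound under our exact assumptions. It uses the familiar device of random signs held constant over blocks; see \cite{kumar,xu} for related bounds.

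\begin{proposition}\label{prop:lower}
Let $\gamma\le1/2$ and $T\ge C/\gamma$, where $C$ is a sufficiently large absolute constant. There is a controllable scalar system, with $\kappa=\kappa_B=W=1$ and $0\in\cS$, on which every algorithm has expected regret $\Omega(\gamma^{-5/2}\sqrt T)$ for some fixed sequence of disturbances and costs with $G=20$.
\end{proposition}
\begin{proof}
Take $A=1-\gamma$, $B=\gamma$ and $w_t=1$. Write $y=\gamma(x-u)$, so that $x_{t+1}-x_t=1-y_t$. Use $q+1=\lfloor T/k\rfloor$ phases of length $k=\lceil1/\gamma\rceil$, followed by zero costs. For independent uniform signs $\sigma_i$, set
\[
\gamma^2c_t=\begin{cases}(y-\frac12+\frac14\sigma_i\gamma x)_++2(y-1)_+&\text{in phase }i\le q,\\[2pt]2(\gamma x-1)_++2(y-1)_+&\text{in phase }q+1.\end{cases}
\]
These costs vanish on a neighborhood of the square $|x|,|u|\le1/(5\gamma)$, and their partial derivatives are bounded by $4/\gamma$. So Assumption~\ref{as:cost} holds with $G=20$.

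In phase $i\le q$, every trajectory satisfies
\[
\gamma^2c_t\ge\tfrac12+\tfrac14\sigma_i\gamma x_t+|x_{t+1}-x_t|-2(x_{t+1}-x_t).
\]
Since $\gamma k/4\le1$, the absolute values pay for replacing each $x_t$ by the first state $x_{(i-1)k}$ of its phase. In the last phase let $Y=\sum_t(y_t-1)_+$. There $x_t\ge x_{qk}-Y$ and $\gamma k\ge1$, so that phase contributes at least $2(x_{qk}-Y-1/\gamma)+2Y$. Altogether,
\[
\gamma^2\sum_tc_t\ge\frac{qk}2-\frac2\gamma+\frac{\gamma k}4\sum_{i\le q}\sigma_ix_{(i-1)k}.
\]
We may assume that the expected cost is finite. Then all downward moves and $(x_{qk})_+$ are integrable, and hence so is each $x_t$ with $t\le qk$. The state $x_{(i-1)k}$ is independent of $\sigma_i$, so the last sum has mean zero.

The policies $K=0$ and $K=-1$ lie in $\cS$ and keep $y_t$ and $\gamma x_t$ in $[0,1]$. They pay nothing in the last phase, and satisfy $\gamma^2c_t\le\frac12+\frac14\sigma_i\gamma x_t^K$ in phase $i\le q$. For $t\ge k$, their values of $\gamma x_t^K$ differ by at least $\frac12-\frac1e>\frac18$, always in the same direction. By Khintchine's inequality, the better of the two has $\gamma^2\sum_tc_t$ at most
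\[
\frac{qk}2-\frac{\sqrt{(q-1)/2}}{64\gamma}
\]
in expectation. The expected regret is thus at least $\gamma^{-3}(\sqrt{q-1}/91-2)=\Omega(\gamma^{-5/2}\sqrt T)$. Some fixed choice of signs attains this bound.
\end{proof}

\section{Conclusion and Discussion}
Against diagonalizably stable policies, near-optimal regret can be attained with total computation linear in the horizon, uniformly in the stability margin. The controller runs one small filter bank at a time and examines accurate banks only rarely. This suffices because a large convexity gap at a coarse level already implies small regret, while small gaps make the rare samples accurate.

The improvement concerns $T$ and $\gamma$. Our regret bounds have polynomial dimension factors and a larger power of $\kappa$ than the bound stated in \cite{osc}. The time bounds are amortized counts of real operations, and we do not analyze bit complexity. OPS also stores the forest, whose size grows as a small power of $T$. We leave open whether constant time is possible against adaptive adversaries, or against closed loops with arbitrary complex eigenvalues.

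\begin{thebibliography}{99}\small
\bibitem{gpc} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, K.~Singh. Online control with adversarial disturbances. ICML, 2019.
\bibitem{futurefill} N.~Agarwal et al. FutureFill: Fast generation from convolutional sequence models. arXiv preprint, 2024.
\bibitem{adt} R.~Arora, O.~Dekel, A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
\bibitem{osc} A.~Brahmbhatt, G.~Buzaglo, S.~Druchyna, E.~Hazan. A new approach to controlling linear dynamical systems. arXiv:2504.03952, 2025.
\bibitem{dsc} A.~Brahmbhatt, G.~Buzaglo, S.~Druchyna, E.~Hazan. Efficient spectral control of partially observed linear dynamical systems. arXiv:2505.20943, 2025.
\bibitem{label} N.~Cesa-Bianchi, G.~Lugosi, G.~Stoltz. Minimizing regret with label efficient prediction. IEEE Transactions on Information Theory, 2005.
\bibitem{prod} N.~Cesa-Bianchi, Y.~Mansour, G.~Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
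\bibitem{chang} T.-J.~Chang. A spectral filtering approach to regret analysis of distributed online control for linear dynamical systems. arXiv:2608.02375, 2026.
\bibitem{metagrad} T.~van Erven, W.~Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.
\bibitem{fs} M.~Fischer, L.~Stockmeyer. Fast on-line integer multiplication. Journal of Computer and System Sciences, 1974.
\bibitem{chain} P.~Gaillard, S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
\bibitem{dart} S.~Geulen, B.~V\"ocking, M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
\bibitem{giles} M.~Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
\bibitem{hak} E.~Hazan, A.~Agarwal, S.~Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
\bibitem{hsz} E.~Hazan, K.~Singh, C.~Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.
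\bibitem{kumar} R.~Kumar, S.~Dean, R.~Kleinberg. Online convex optimization with unbounded memory. NeurIPS, 2023.
\bibitem{rhee} C.-H.~Rhee, P.~Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
\bibitem{spectralds} D.~Shah, S.~Fortgang, S.~Druchyna, E.~Hazan. SpectraLDS: Provable distillation for linear dynamical systems. arXiv preprint, 2025.
\bibitem{xu} Y.~Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}
\end{document}
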